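# The Price of Imbalance in Noisy Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed linear regression in dimension $d$ with Gaussian design, Gaussian noise and arbitrarily imbalanced proportions $p_1,\dots,p_K$. Without noise, about $d/\min_k p_k$ samples identify the model, and a method that finds the components one at a time was observed to come close to this limit. We ask what replaces the limit when there is noise, and whether sequential recovery still attains it. We answer both questions up to logarithmic factors, for any fixed number of components in any fixed affinely independent configuration. The minimax squared error for component $k$ is $d/(nV_k)$, where $V_k$ is the mean *squared* posterior probability of that component, and the information limit is $d/\min_kV_k$. A polynomial-time sequential method attains all these rates above a second explicit threshold. Below it, low-degree polynomial estimators fail. For two components with signal-to-noise ratio $s$ and minor proportion $p$, the thresholds are $d/p^{a}$ with $a=\min\{2,(1+\sqrt{1+4/s})/2\}$ and $a=\min\{2,1+1/s\}$. Thus imbalance alone opens a gap between them, exactly when $s>1/2$.

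*keywords: mixture of linear models, imbalanced mixtures, minimax rates, sequential recovery, low-degree polynomials*

## 1 Introduction

In mixed linear regression (MLR), every response is generated by one of $K$ linear models, and the labels are hidden. Zilber and Nadler [ZN23] drew attention to the case where some of the models are rare. Their method, Mix-IRLS, fits the dominant model, passes on the samples that fit it poorly, and repeats. Samples whose origin is unclear are set aside until a final refinement. In simulations with very weak noise, it needs barely more than $d/\min_kp_k$ samples, the number required by an oracle that knows the labels. Their guarantee concerns infinitely many samples and bounded noise, and there imbalance only helps.

With bounded noise, a sufficiently large residual proves that a sample is not from the dominant model. With Gaussian noise it does not, and the rarer a component is, the more of it is buried in the tails of the others. This raises two questions. *How many samples of a rare component are actually useful? And does one lose some of them by recovering the components sequentially?*

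We show that a single quantity answers both. Suppose the models in a set $S$ have been found. Compute the posterior probability that a sample belongs to model $k$, given its residuals with respect to these models. We call the mean square of this probability the *visible mass* $V_k(S)$. The effective sample size of component $k$ is $nV_k([K])$. Sequential recovery needs about $d$ visible samples at every step, and is therefore governed by the smallest visible mass met along the best ordering of the components. This can be polynomially worse than the information limit. However, no low-degree estimator, sequential or not, avoids the loss.

For two components with minor proportion $p\to0$ and signal-to-noise ratio $s=\|\beta_1-\beta_2\|^2/\sigma^2$, the required sample size is $d/p^{a+o(1)}$, with the following exponents.

| | exponent $a$ | $s=1/2$ | $s=1$ | $s=2$ | $s=4$ |
|---|---|---|---|---|---|
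| known labels | $1$ | 1 | 1 | 1 | 1 |
| information limit | $\min\{2,\tfrac12(1+\sqrt{1+4/s})\}$ | 2 | 1.618 | 1.366 | 1.207 |
| sequential and low-degree limit | $\min\{2,1+1/s\}$ | 2 | 2 | 1.5 | 1.25 |

To see where the last row comes from, take $\sigma=1$ and look at residuals with respect to $\beta_1$. They have variance $1$ in the dominant component and $1+s$ in the rare one. The rare samples are in the majority only beyond about $\sqrt{2(1+1/s)\log(1/p)}$, and only a fraction of about $p^{1/s}$ of them get that far. An estimator that tries all candidates for $\beta_2$ can also use the fit to the second model, and so recognizes many more.

To our knowledge, these are the first results that determine how the sample complexity of noisy MLR depends on vanishing proportions. Our method uses sliced inverse regression [Li91, CoW91] and the subspace-growing scheme from multi-index models [TDD+24, DIKZ25, DIKR25, DLB25]. The computational lower bound builds on [SW22].

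**Notation.** We write $[K]=\{1,\dots,K\}$ and $p_{\min}=\min_kp_k$. The Euclidean and operator norms are $\|\cdot\|$, and $P_W$ is the orthogonal projection onto $W$. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The squared Hellinger distance is $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

## 2 Problem Setup

We observe $n$ independent copies of $(x,y)$, where
$$
y=x^\top\beta_{c^*}+\epsilon,\qquad x\sim\mathcal N(0,I_d),\qquad \epsilon\sim\mathcal N(0,\sigma^2),\qquad \mathbb P[c^*=k]=p_k>0,
$$
and $x,\epsilon,c^*$ are independent. The noise level is known, and we rescale it to $\sigma=1$. The density of $(x,y)$ is denoted $f_{p,\beta}$.

Fix $K\ge2$ and the matrix $\Delta$ of pairwise distances of $K$ affinely independent points. For $d\ge K$, the parameter space is
$$
\Theta=\{\beta\in(\mathbb R^d)^K:\ \|\beta_j-\beta_k\|=\Delta_{jk}\ \text{ for all } j,k\}.
$$
Constants $c,C>0$ may change from line to line and depend only on $K$ and $\Delta$. They never depend on $p$, $d$ or $n$.

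Let $r_j=y-x^\top\beta_j$. For $S\subseteq[K]$ and $r_S=(r_j)_{j\in S}$, the *visible mass* of component $k$ is
$$
V_k(S)=\mathbb E\big[\,\mathbb P[c^*=k\mid r_S]^2\,\big].
$$
By Jensen's inequality it increases with $S$, and $p_k^2=V_k(\emptyset)\le V_k(S)\le p_k$.

Given $c^*=l$, the vector $r_S$ is centered Gaussian with covariance
$$
(\Sigma_l)_{ij}=1+\langle\beta_l-\beta_i,\beta_l-\beta_j\rangle,\qquad i,j\in S. \tag{1}
$$
This matrix is determined by $\Delta$, and affine independence makes it positive definite. Writing $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density,
$$
V_k(S)=\int_{\mathbb R^{S}}\frac{(p_k\varphi_{\Sigma_k})^2}{\sum_lp_l\varphi_{\Sigma_l}} . \tag{2}
$$
In particular, $V_k(S)$ depends only on $p$ and $\Delta$. Define
$$
V_k=V_k([K]),\qquad V_{\rm inf}=\min_kV_k,\qquad V_{\rm seq}=\min_{S\subsetneq[K]}\ \max_{k\notin S}V_k(S).
$$
The posterior given $(x,y)$ depends only on the residuals, so $V_k=\mathbb E[\mathbb P[c^*=k\mid x,y]^2]$. Taking $S=[K]\setminus\{k\}$ shows that $V_{\rm seq}\le V_{\rm inf}$.

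The name $V_{\rm seq}$ is explained by the identity
$$
V_{\rm seq}=\max_{\text{orderings }(k_1,\dots,k_K)}\ \min_t\,V_{k_t}(\{k_1,\dots,k_{t-1}\}).
$$
Indeed, the greedy ordering has all its terms at least $V_{\rm seq}$. Conversely, in any ordering, the first element outside the minimizing set $S$ has a term at most $V_{\rm seq}$.

## 3 The Seq-SIR Method

Like Mix-IRLS, our method has a sequential phase followed by a simultaneous one. The sequential phase maintains a small subspace $W$ that nearly contains the models found so far. In each round it groups the samples by $(P_Wx,y)$, and hence by their residuals with respect to those models. A group with many samples from an undiscovered model has a distorted mean or covariance in that model's direction. We normalize each group by its own noise level, so that a small but nearly pure group is not drowned out by the large ones. The second phase fits all the models inside $W$.

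Put $\delta=d/n$ and $R=\log(n/d)$. Given $W$, let $z$ be the coordinates of $P_Wx$ in an orthonormal basis, and put $w=(z,y)$ and $x^\perp=P_{W^\perp}x$. The *cells* are those cubes of a grid of side $R^{-A_1}$ that meet the ball $\|w\|\le R$. Here $A_1$ depends only on $K$. For a cell $B$, and with $\hat{\mathbb E}$ the average over the current batch, let
$$
\hat P_B=\hat{\mathbb E}[1_{w\in B}],\qquad \hat m_B=\hat{\mathbb E}[x^\perp1_{w\in B}],\qquad \hat M_B=\hat{\mathbb E}\big[(x^\perp x^{\perp\top}-P_{W^\perp})1_{w\in B}\big].
$$

**Algorithm 1 (Seq-SIR).** Split the data into $K+3$ batches of size $n_0=\lfloor n/(K+3)\rfloor$.

1. Compute the least squares estimate $\hat b$ on the first batch. In all other batches replace $y$ by $y-x^\top\hat b$.
2. Set $W=\{0\}$. Repeat $K+1$ times, each time on a new batch:
   - Form $\hat T$ by placing the blocks $(\hat P_B+\delta)^{-1/2}[\hat m_B,\hat M_B]$ side by side, over all cells $B$.
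   - Enlarge $W$ by the $K$ leading left singular vectors of $\hat T$.
3. Let $\mathcal F$ consist of all $f_{p',\beta'}$ with $p'$ in a $\delta$-net of the simplex in $\ell_1$, and each $\beta'_k$ in a $\delta$-net of the ball of radius $R$ in $W$. On the last batch compute
$$
f_{\hat p,\hat\beta}\in\arg\min_{f'\in\mathcal F}\ \max_{f''\in\mathcal F}\ \hat{\mathbb E}\,\frac{\sqrt{f''}-\sqrt{f'}}{\sqrt{f''}+\sqrt{f'}} . \tag{3}
$$
4. Add $\hat b$ to each $\hat\beta_k$ and return the result.

*Remark 3.1 (Inputs and complexity).* The method needs neither $p$ nor $\Delta$, nor the best ordering of the components. The nets can be chosen with $|\mathcal F|\le(CR/\delta)^{K(\dim W+1)}$. Since $\dim W\le K(K+1)$, the running time is polynomial in $n$ and $d$ for fixed $K$.

*Remark 3.2 (Exhaustive variant).* If we skip step 2 and take $W=\mathbb R^d$, we get an estimator with running time exponential in $d$. We call it the *exhaustive variant*.

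## 4 Recovery Guarantees and Lower Bounds

The first theorem states that the two estimators have the same accuracy, starting from different sample sizes.

**Theorem 4.1.** *There are exponents $A,A_1$, depending only on $K$, with the following property. Let $\beta\in\Theta$, let $p$ be arbitrary, and let $n\ge Cd$. Suppose that either*

1. *$n\ge R^A\,d/V_{\rm inf}$ and $\hat\beta$ is the output of the exhaustive variant, or*
2. *$n\ge R^A\,d/V_{\rm seq}$ and $\hat\beta$ is the output of Seq-SIR.*

*Then with probability at least $1-Cd/n$, after relabeling,*
$$
\|\hat\beta_k-\beta_k\|^2\le R^A\,\frac{d}{nV_k}\qquad\text{for all }k\in[K].
$$

The second theorem shows that each of these $K$ rates, and the threshold $d/V_{\rm inf}$, are optimal up to logarithmic factors. Put $L=\log(e^2/p_{\min})$.

**Theorem 4.2.** *Let $d\ge C$ and $k\in[K]$. Every estimator $(\hat\beta_1,\dots,\hat\beta_K)$, even one that knows $p$ and $\Delta$, satisfies*
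$$
\sup_{\beta\in\Theta}\ \mathbb P\Big[\min_j\|\hat\beta_j-\beta_k\|^2\ge c\min\Big\{1,\frac{d}{L^3\,nV_k}\Big\}\Big]\ge\frac12 .
$$

The third theorem concerns the threshold $d/V_{\rm seq}$. An estimator has *degree $D$* if each of its coordinates is a polynomial of degree at most $D$ in the entries of $x_1,\dots,x_n$. The coefficients may be arbitrary functions of $y_1,\dots,y_n$. To rule out a failure caused merely by label switching, we take the target $\theta=\sum_k\beta_k$.

**Theorem 4.3.** *For every $p$ there is a prior on $\Theta$ with $\mathbb E\|\theta-\mathbb E\theta\|^2\ge c$ and the following property. If $D\geq1$ and $d\ge CD^{10}L^2$, then every estimator $\hat\theta$ of degree $D$ satisfies*
$$
\mathbb E\|\hat\theta-\theta\|^2\ \ge\ \Big(1-CD^{10}L^2\,\frac{nV_{\rm seq}}{d}\Big)\,\mathbb E\|\theta-\mathbb E\theta\|^2 .
$$

For two components, the three theorems give a complete phase diagram.

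**Corollary 4.4.** *Let $K=2$, with proportions $(1-p,p)$ and $s=\|\beta_1-\beta_2\|^2$. As $p\to0$, we have $V_{\rm inf}=p^{a_{\rm inf}+o(1)}$ and $V_{\rm seq}=p^{a_{\rm seq}+o(1)}$, where*
$$
a_{\rm inf}=\min\Big\{2,\frac{1+\sqrt{1+4/s}}2\Big\},\qquad a_{\rm seq}=\min\Big\{2,1+\frac1s\Big\}.
$$
*Consequently, let $d\to\infty$ with $p=d^{-\gamma}$ and $n=\lceil d/p^a\rceil$, for fixed $\gamma,a>0$.*

1. *If $a<a_{\rm inf}$, no estimator of $\beta_2$ is uniformly consistent.*
2. *If $a>a_{\rm inf}$, the minimax squared error for $\beta_2$, in probability, is $p^{a-a_{\rm inf}+o(1)}$.*
3. *If $a>a_{\rm seq}$, Seq-SIR attains this error in polynomial time.*
4. *If $a<a_{\rm seq}$, there is $\zeta>0$ such that estimators of degree $d^\zeta$ are asymptotically no better than the prior mean in Theorem 4.3.*

*The interval $(a_{\rm inf},a_{\rm seq})$ is nonempty if and only if $s>1/2$.*

The proofs appear in Appendices B–E.

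*Remark 4.5 (Weak noise).* Both exponents tend to $1$ as $s\to\infty$. This is consistent with the near-oracle performance reported in [ZN23], whose main simulations have $s\approx6\cdot10^6$. At any fixed $s$, however, the oracle's sample size is polynomially out of reach as $p\to0$.

*Remark 4.6 (More components).* Suppose $p_l$ is of order $p^{\alpha_l}$ as $p\to0$. Rescaling (2) by $\sqrt{\log(1/p)}$ and applying Laplace's method gives $V_k(S)=p^{a_k(S)+o(1)}$, where
$$
a_k(S)=\min_{r\in\mathbb R^S}\Big\{2E_k(r)-\min_lE_l(r)\Big\},\qquad E_l(r)=\alpha_l+\tfrac12r^\top\Sigma_l^{-1}r. \tag{4}
$$

*Remark 4.7 (The largest component need not come next).* Mix-IRLS aims at the largest remaining component in each round. This ordering can be polynomially suboptimal. Take $\beta_1=0$, $\beta_2=e_1$ and $\beta_3=-2e_1+\eta e_2$, with a small fixed $\eta>0$, and let $p_2=p$ and $p_3=p/2$. Then $V_2(\{1\})=p^{2+o(1)}$, whereas the ordering $(1,3,2)$ gives $V_{\rm seq}\ge p^{1.7}$ for small $p$; see Appendix E. In particular, *adding* the rarest component lowers the computational threshold, from $d/p^2$ to at most $d/p^{1.7}$.

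**Comparison to prior work.** Minimax rates for two components of comparable weight appear in [CYC14, KHC21]. The analysis of EM in [KC20] allows unequal proportions, but needs a good initialization and a signal-to-noise ratio that grows with the imbalance.

Recent algorithms learn the law of an MLR in time polynomial in both $d$ and $K$ [DK25, CQW26], and [CQW26] also recovers the vectors exactly when there is no noise. These results are stronger than ours in their dependence on $K$. Their sample bounds are unoptimized polynomials, and do not locate either threshold.

For two-component contamination models, [GKMM20, DNNH23] obtain an effective sample size of $np^2$ for a separated minor component. In Gaussian MLR this is the right order only for $s\le1/2$. Above that value, Corollary 4.4 improves on it by a power of $p$.

## 5 Summary and Discussion

With noise, the proportion $p_k$ in the oracle's error $d/(np_k)$ must be replaced by the visible mass $V_k$. Sequential recovery pays a further price, since it must find each component from the residuals of the earlier ones. This price affects the sample size at which recovery starts, but not the accuracy afterwards. Among low-degree estimators it is unavoidable.

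The results have several limitations. The number of components and the distances $\Delta$ are fixed, and we have not computed the logarithmic exponents in Theorem 4.1. Theorem 4.3 is a bound for a restricted class of estimators. It is evidence of hardness for general polynomial-time algorithms, not a proof of it. Finally, Seq-SIR is designed for analysis, and we report no experiments. Whether a suitably tuned Mix-IRLS reaches the threshold $d/V_{\rm seq}$ for two components remains open.

## A Additional Related Work

Integrals like (2) are familiar from the detection of sparse mixtures [DJ04, CJJ11, CW14, Kot21], and the scalar calculation in Appendix E is of that type. In particular, $1/a_{\rm seq}$ is the known detection boundary for a sparse Gaussian component with inflated variance. Here such integrals govern high-dimensional estimation, and the choice of conditioning variables separates the statistical threshold from the computational one.

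MLR is a multi-index model, and $V_{\rm seq}$ is analogous to the generative leap of [DLB25]. The leap determines the power of $d$ for a fixed link function. In our problem that power is one, and the difficulty is the dependence on a link that degenerates as $p_{\min}\to0$. Computational gaps with other causes have been studied for sparse MLR [AV23] and for heteroskedastic regression [CS26].

## B Proof of Theorem 4.1

In this appendix $R$ exceeds a constant depending on $\Delta$. We write $a\lesssim b$ if $a\le R^{A'}b$ for an exponent $A'$ that depends only on $K$. This notation absorbs the constants $C$. The exponent $A$ of the theorem is chosen last, and no hidden exponent depends on it.

We first deal with step 1. Let $\bar\beta=\sum_kp_k\beta_k$. The vector $x(y-x^\top\bar\beta)$ has mean zero and expected squared norm at most $Cd$. Also, $\hat{\mathbb E}[xx^\top]\succeq I/4$ with probability at least $1-e^{-cn}$. By Markov's inequality, $\|\hat b-\bar\beta\|\le1$ with probability at least $1-C\delta$. Translation changes neither $\Theta$ nor the visible masses, so **we assume from now on that $\|\beta_k\|\le C$ for all $k$.**

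All subspaces in the lemmas below have dimension at most $K(K+1)$. Given $W$, let $b_k$ be the coordinates of $P_W\beta_k$, and put
$$
u_k=P_{W^\perp}\beta_k,\qquad \nu_k=(1+\|u_k\|^2)^{-1},\qquad \rho_k=y-z^\top b_k .
$$
The density of $w$ is $g=\sum_kg_k$, where
$$
g_k(w)=p_k\,\varphi_I(z)\sqrt{\nu_k/2\pi}\;e^{-\nu_k\rho_k^2/2}.
$$
Gaussian conditioning gives
$$
x^\perp\mid(w,\ c^*=k)\ \sim\ \mathcal N\big(\nu_k\rho_ku_k,\ P_{W^\perp}-\nu_ku_ku_k^\top\big). \tag{5}
$$
The visible mass given $w$ is $V_k[W]=\mathbb E[\mathbb P[c^*=k\mid w]^2]=\int g_k^2/g$.

We use three lemmas, proved in the subsections below.

**Lemma B.1.** *If $V_k(S)\ge\delta$ and $\operatorname{dist}(\beta_j,W)\le R^{-3}$ for all $j\in S$, then $V_k[W]\ge V_k(S)/4$.*

**Lemma B.2.** *For a suitable $A_1=A_1(K)$, let $W^+$ be obtained from a fixed $W$ by one round of step 2. With probability at least $1-\delta$, the following hold for every $k$ with $V_k[W]\ge\delta$.*

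*(a) $\operatorname{dist}(\beta_k,W^+)^4\lesssim\delta/V_k[W]$.*

*(b) If $\operatorname{dist}(\beta_l,W)\le R^{-3}$ for all $l$, then $\operatorname{dist}(\beta_k,W^+)^2\lesssim\delta/V_k[W]$.*

**Lemma B.3.** *(a) If $\|\beta'_k-\beta_k\|\le R^{-3}$ for all $k$, then*
$$
H^2(f_{p,\beta},f_{p,\beta'})\lesssim\delta+\sum_kV_k\|\beta_k-\beta_k'\|^2 .
$$
*(b) If $V_k\ge\delta$, then for every $p'$ and every $\beta'$ with $\max_j\|\beta'_j\|\le R$,*
$$
V_k\prod_{j=1}^K\|\beta_k-\beta_j'\|^2\lesssim H^2(f_{p,\beta},f_{p',\beta'}).
$$

We also use the standard guarantee for the rule (3), which is the $\rho$-estimator of [BB18] on a finite family. Given $n_0$ independent samples from any density $f$, and $t\ge1$, the selected density $\hat f$ satisfies
$$
H^2(f,\hat f)\le C_0\Big(\min_{f'\in\mathcal F}H^2(f,f')+\frac{\log|\mathcal F|+t}{n_0}\Big) \tag{6}
$$
with probability at least $1-e^{-t}$, where $C_0$ is universal.

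The idea of the proof is as follows. Second moments capture at least one new component in each of the first $K$ rounds. Once all components are roughly known, each has its full visible mass, and first moments give the optimal accuracy in one more round.

*Proof of Theorem 4.1.* We first show that, in both cases,
$$
\min_{f'\in\mathcal F}H^2(f_{p,\beta},f')\lesssim\delta. \tag{7}
$$
Rounding parameters to the nets costs at most $C\delta$ in $H^2$. Indeed, changing the proportions costs at most $\|p-p'\|_1$, and changing the vectors costs at most $\max_k\|\beta_k-\beta'_k\|^2$. This proves (7) for the exhaustive variant.

For Seq-SIR, let $W_t$ be the subspace after $t$ rounds. It is independent of the next batch, so the conclusions of Lemma B.2 hold in all rounds with probability at least $1-C\delta$. The sets
$$
S_t=\{j:\operatorname{dist}(\beta_j,W_t)\le R^{-3}\}
$$
increase with $t$. If $S_t\ne[K]$, some $k\notin S_t$ has $V_k(S_t)\ge V_{\rm seq}\ge R^A\delta$. By Lemma B.1, $V_k[W_t]\ge R^A\delta/4$. For $A$ large enough, Lemma B.2(a) gives $k\in S_{t+1}$. Hence $S_K=[K]$.

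Lemma B.1 now gives $V_k[W_K]\ge V_k/4$ for all $k$. By Lemma B.2(b), $\operatorname{dist}(\beta_k,W_{K+1})^2\lesssim\delta/V_k$. Applying Lemma B.3(a) to $\beta'_k=P_{W_{K+1}}\beta_k$ and rounding proves (7).

In both cases $\log|\mathcal F|\lesssim d$. So (6) with $t=R$ gives $H^2(f_{p,\beta},f_{\hat p,\hat\beta})\lesssim\delta$. By Lemma B.3(b),
$$
\prod_j\|\beta_k-\hat\beta_j\|^2\lesssim\delta/V_k\le R^{-A}\qquad\text{for all }k.
$$
Let $\Delta_{\min}=\min_{j\ne k}\Delta_{jk}$. For $A$ large enough, every $\beta_k$ has some $\hat\beta_j$ within distance $\Delta_{\min}/3$, and this defines a bijection. The other $K-1$ distances in the product are then at least $2\Delta_{\min}/3$. The theorem follows. ∎

### B.1 Two local lemmas

The first lemma reduces a visible mass to a single point.

**Lemma B.4.** *Let $g_l=p_l\varphi_{\Gamma_l}$, in a dimension bounded in terms of $K$, with $cI\preceq\Gamma_l\preceq CI$. Put $g=\sum_lg_l$, and suppose $V=\int g_k^2/g\ge\delta$. Then the ball $\|w\|\le R/2$ carries at least half of this integral. It contains a point $w_0$ such that, on the ball $\mathcal B$ of radius $1/R$ around $w_0$,*
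$$
g\ \ge\ g_k^2/g\ \gtrsim\ V. \tag{8}
$$
*On $\mathcal B$, each $g_l$ varies by at most a factor $C$, and its derivatives of order at most three are bounded by $CR^3g_l$.*

*Proof.* Since $g_k^2/g\le g_k$, the integral over $\|w\|>R/2$ is at most $Ce^{-cR^2}\le\delta/2$. The ball $\|w\|\le R/2$ has volume $\lesssim1$, so $g_k^2/g\gtrsim V$ at one of its points $w_0$. The other claims follow from $\|\nabla\log g_l\|\le CR$ on $\mathcal B$ and $\nabla^2\log g_l=-\Gamma_l^{-1}$. ∎

The lemma applies to $w=(z,y)$ because the $\beta_l$ are bounded, and to $r_S$ by (1).

We will also perturb $w_0$ using a simple fact. Given boundedly many vectors $v$ and any ball of radius $1/(2R)$ in bounded dimension, the points $z$ with
$$
|z^\top v|\ge c\|v\|/R\quad\text{for all these }v \tag{9}
$$
fill at least half of the ball. This holds because each condition removes a slab of relative volume $O(c)$.

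The second lemma says that different components cannot cancel one another.

**Lemma B.5.** *There is $A_0=A_0(K)\ge1$ with the following property for all large $R$. Let*
$$
G(t)=\sum_{l=1}^Ka_le^{\mu_lt-\nu_lt^2/2},\qquad|\mu_l|\le R^2,\quad 1/R\le\nu_l\le1 .
$$
*Suppose that either all $a_l\ge0$, or $|\mu_l-\mu_j|\ge R^{-2}$ for all $l\ne j$. Then for $q=1,2$,*
$$
\max_{|t|\le R^{-2}}|G^{(q)}(t)|\ge R^{-A_0}\sum_l|a_l| .
$$

*Proof.* Normalize $\sum_l|a_l|=1$. Each $G^{(i)}(0)$ is a polynomial in $(a,\mu,\nu)$. By Hilbert's basis theorem, there is $J=J(K)\geq2$ such that those with $2\le i\le J$ generate the ideal of all those with $i\ge2$.

Suppose they all vanish at an admissible parameter. Then $G$ is affine and tends to zero at infinity, so $G\equiv0$. In the first case this contradicts $G(0)=1$. In the second case it contradicts linear independence of the $K$ functions, which have different decay rates as $t\to+\infty$.

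For each $R$ the admissible parameters form a compact set. So the minimum over this set of $\max_{2\le i\le J}|G^{(i)}(0)|$ is positive. By the Tarski–Seidenberg theorem it is a semialgebraic function of $R$. A positive semialgebraic function of one variable is eventually at least $R^{-N}$ for some $N$ [BCR98, Section 2.6]. Enlarging $N\ge1$, we also have $|G^{(J+1)}|\le R^N$ on $|t|\le R^{-2}$.

On $|t|\le\eta\le R^{-2}$, consider the Taylor polynomial of $G^{(q)}$ of degree $J-q$. One of its coefficients has modulus at least $R^{-N}/J!$. By equivalence of norms on polynomials of bounded degree, its maximum modulus is at least $cR^{-N}\eta^{J-q}$. The remainder is at most $R^N\eta^{J-q+1}$. Taking $\eta=R^{-2N-1}$ completes the proof. ∎

### B.2 Proof of Lemma B.1

If $S$ is empty, the claim follows from $V_k[W]\ge p_k^2$. Otherwise let $\tilde r_j=y-x^\top P_W\beta_j$ for $j\in S$. These are functions of $w$, so
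$$
V_k[W]\ge\mathbb E\big[\mathbb P[c^*=k\mid\tilde r_S]^2\big].
$$
The right side is the integral (2), with each $\Sigma_l$ changed by at most $CR^{-3}$. On the ball of radius $R/2$, this changes each Gaussian density by a factor $1+O(1/R)$. By Lemma B.4, that ball carries at least half of $V_k(S)$. ∎

### B.3 Proof of Lemma B.2

Set $A_1=A_0+4$. Let $P_B,m_B,M_B$ be the expectations of the cell statistics. By (5),
$$
m_B=-\sum_lu_l\int_B\partial_yg_l,\qquad M_B=\sum_lu_lu_l^\top\int_B\partial_y^2g_l . \tag{10}
$$

*Step 1: concentration.* Fix a unit vector $v$. Given $w\in B$ and $c^*$, the variable $v^\top x^\perp$ is Gaussian, with variance at most one and mean at most $CR$ in modulus. Hence each of the variables
$$
Y=1_{w\in B},\qquad Y=v^\top x^\perp1_{w\in B},\qquad Y=v^\top(x^\perp x^{\perp\top}-P_{W^\perp})v\,1_{w\in B}
$$
satisfies $\mathbb E|Y|^j\le P_B\,j!\,(CR^2)^j$ for $j\ge2$. By Bernstein's inequality,
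$$
|\hat{\mathbb E}Y-\mathbb EY|\le CR^2\big(\sqrt{P_Bt/n_0}+t/n_0\big)
$$
with probability at least $1-2e^{-t}$. Take $t=3dR$. Apply a union bound over the cells, whose number is $\lesssim1$, and over a $1/4$-net of the sphere with at most $9^d$ points. With probability at least $1-\delta$, for all $B$,
$$
|\hat P_B-P_B|+\|\hat m_B-m_B\|+\|\hat M_B-M_B\|\lesssim\sqrt{\delta P_B}+\delta .
$$
In particular, $P_B+\delta\lesssim\hat P_B+\delta\lesssim P_B+\delta$.

*Step 2: what remains after the round.* Let $T$ have the blocks $(\hat P_B+\delta)^{-1/2}[m_B,M_B]$. Step 1 gives $\|\hat T-T\|\lesssim\sqrt\delta$. By (10), $T$ has rank at most $K$, so the $(K+1)$-st singular value of $\hat T$ is at most $\|\hat T-T\|$.

Let $Q$ be the projection onto $(W^+)^\perp$. It follows that $\|QT\|\le2\|\hat T-T\|$, and hence
$$
\|Qm_B\|+\|QM_B\|\lesssim\sqrt{\delta(P_B+\delta)} .
$$
Note that $Qu_l=Q\beta_l$. We may assume $Q\beta_k\ne0$, and we extract a scalar inequality for each part of the lemma.

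- For (a), take the trace of $QM_BQ$, which has rank at most $K$. Put $q=2$ and $a_l=\|Q\beta_l\|^2$.
- For (b), take the inner product of $Qm_B$ with $v=Q\beta_k/\|Q\beta_k\|$. Put $q=1$ and $a_l=v^\top Q\beta_l$.

In both cases, (10) shows that $F=\sum_la_lg_l$ satisfies
$$
\Big|\int_B\partial_y^qF\Big|\lesssim\sqrt{\delta(P_B+\delta)}\qquad\text{for every cell }B. \tag{11}
$$
It remains to deduce that $a_k^2\lesssim\delta/V_k[W]$.

*Step 3: one informative cell.* Let $w_0=(z_0,y_0)$ and $\mathcal B$ be given by Lemma B.4. We choose a point $w_1=(z_1,y_0)$ with $\|z_1-z_0\|\le1/(2R)$. For any such point,
$$
F(z_1,y_0+t)=\sum_la_lg_l(w_1)\,e^{\mu_lt-\nu_lt^2/2},\qquad\mu_l=\nu_l(z_1^\top b_l-y_0).
$$
In case (a) the coefficients are nonnegative, and we take $z_1=z_0$. In case (b), we have $\|b_l-b_j\|\ge c$ for $l\neq j$ and $|\nu_l-1|\le R^{-6}$. Choosing $z_1$ by (9) gives $|\mu_l-\mu_j|\ge c/R-CR^{-5}\ge R^{-2}$.

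Put $\Lambda=\sum_l|a_l|g_l(w_1)$. By Lemma B.5, there is a point within $R^{-2}$ of $w_1$ at which $|\partial_y^qF|\ge R^{-A_0}\Lambda$. The cell $B$ containing this point lies in $\mathcal B$, where $\|\nabla\partial_y^qF\|\le CR^3\Lambda$. Its side is $R^{-A_0-4}$. So on all of $B$, the function $\partial_y^qF$ has constant sign and modulus at least $R^{-A_0}\Lambda/2$. Therefore
$$
\Big|\int_B\partial_y^qF\Big|\gtrsim\Lambda\ge a_k\,g_k(w_1).
$$
On the other hand, $P_B\lesssim g(w_1)$, and $\delta\le V_k[W]\lesssim g(w_1)$ by (8). Inserting these bounds into (11) and using (8) once more,
$$
a_k^2\lesssim\frac{\delta\,g(w_1)}{g_k(w_1)^2}\lesssim\frac\delta{V_k[W]} .\qquad∎
$$

### B.4 Proof of Lemma B.3

Let $W$ be the span of the $2K$ vectors $\beta_l,\beta'_j$, and identify these vectors with their coordinates in $W$. Under both models, $x^\perp$ is independent of $w$ and has the same law. So $H$ is the Hellinger distance between the two densities $g=\sum_lg_l$ and $g'=\sum_jg_j'$ of $w$. Moreover, $V_k[W]=V_k$.

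(a) On the ball $\|w\|\le R$ we have $|\log(g_k'/g_k)|\le CR^2\|\beta_k-\beta'_k\|\le1$. Hence $|g_k-g'_k|\le CR^2\|\beta_k-\beta_k'\|\,g_k$ there, and
$$
(\sqrt g-\sqrt{g'})^2\le\frac{(g-g')^2}g\le CR^4\sum_k\|\beta_k-\beta_k'\|^2\,\frac{g_k^2}{g}.
$$
The complement of the ball contributes at most $Ce^{-cR^2}\le\delta$.

(b) The product in the statement is $\lesssim1$, so we may assume $H^2\le V_k$. Let $w_0=(z_0,y_0)$ and $\mathcal B$ be given by Lemma B.4. Let $\gamma$ run over the list of the $2K-1$ vectors $\beta_l$ $(l\ne k)$ and $\beta_j'$. Consider any $z$ with $\|z-z_0\|\le1/(2R)$ that satisfies (9) for all the vectors $\beta_k-\gamma$. Then
$$
(g-g')(z,y_0+t)\,e^{t^2/2}=g_k(z,y_0)\,e^{\mu t}+\sum_\gamma a_\gamma e^{\mu_\gamma t},
$$
where $\mu=z^\top\beta_k-y_0$, $\mu_\gamma=z^\top\gamma-y_0$, and the $a_\gamma$ do not depend on $t$.

As in Prony's method, we annihilate the unwanted exponentials. Fix a nonzero smooth function $\chi_0\ge0$ supported in $[-1,1]$, and put
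$$
\chi(t)=\chi_0(R^2t),\qquad\psi=\prod_\gamma\Big(-\frac d{dt}-\mu_\gamma\Big)\chi .
$$
Then $|\psi|\lesssim1$. Integration by parts gives, for every $\lambda$,
$$
\int e^{\lambda t}\psi\,dt=\prod_\gamma(\lambda-\mu_\gamma)\int e^{\lambda t}\chi\,dt.
$$
Integrating our expansion against $\psi$ thus leaves only its first term. Since $|\mu|\le CR$, we have $\int e^{\mu t}\chi\gtrsim1$, and therefore
$$
\int_{|t|\le R^{-2}}|g-g'|(z,y_0+t)\,dt\ \gtrsim\ g_k(w_0)\prod_\gamma|z^\top(\beta_k-\gamma)|\ \gtrsim\ g_k(w_0)\prod_j\|\beta_k-\beta_j'\| .
$$
The admissible $z$ have volume $\gtrsim1$, so the same lower bound holds for $\int_{\mathcal B}|g-g'|$.

Conversely, by Cauchy–Schwarz and $H^2\le V_k\lesssim g(w_0)$,
$$
\int_{\mathcal B}|g-g'|\le H\Big(2\Big(\int_{\mathcal B}g\Big)^{1/2}+H\Big)\lesssim H\sqrt{g(w_0)} .
$$
Comparing the two bounds and using (8) proves the claim. ∎

## C Proof of Theorem 4.2

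Both lower bounds use the following consequence of Hölder's inequality. If $0\le\pi\le1$, $\mathbb E\pi^2\ge p_{\min}^2$ and $Y\ge0$, then
$$
\mathbb E[\pi^2Y]\le(\mathbb E\pi^2)^{1-1/L}\|Y\|_L\le e^2\,\mathbb E[\pi^2]\,\|Y\|_L . \tag{12}
$$

Fix all vectors other than $\beta_k$. Write $\beta_k=b+hv$, where $b$ is the projection of $\beta_k$ onto their affine hull, $h>0$, and $v$ is a unit vector normal to that hull. The normal space has dimension $d-K+2$. Every unit vector $v$ in it gives an element of $\Theta$.

For $\eta\le1/2$, there are $M\ge2^{d-K+1}$ such vectors with pairwise Euclidean distances at least $\eta/2$ and geodesic distances at most $4\eta$. To obtain them, take a maximal $\eta/2$-separated subset of the ball of radius $\eta$ in $\mathbb R^{d-K+1}$, and lift it to the upper hemisphere.

Join two of these vectors by a geodesic, parametrized by $t\in[0,1]$. Along it, let $f_t$ be the density, $r_t$ the $k$-th residual, and $\pi_t$ the posterior probability of component $k$. Then
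$$
\frac{\dot f_t}{f_t}=\pi_t\,r_t\,x^\top\dot\beta_k,\qquad\|\dot\beta_k\|\le C\eta,\qquad\frac{f_0}{f_1}\le e^{r_1^2/2}.
$$
We use the elementary inequalities
$$
u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2,\qquad(\sqrt{f_0}-\sqrt{f_1})^2\le\int_0^1\frac{\dot f_t^2}{4f_t}\,dt.
$$
They give
$$
\mathrm{KL}(f_0\|f_1)\le C\int_0^1\mathbb E_{f_t}\big[\pi_t^2\,r_t^2\,(x^\top\dot\beta_k)^2(1+r_1^2)\big]dt\le CL^3V_k\,\eta^2 .
$$
The last step applies (12). Here $\mathbb E_{f_t}\pi_t^2=V_k$ because the path stays in $\Theta$, and $r_t$, $r_1$ and $x^\top\dot\beta_k/\eta$ have sub-Gaussian norms at most $C$.

Choose $\eta^2=c\min\{1,d/(L^3nV_k)\}$, so that $n\,\mathrm{KL}\le d/10$ for every pair. A list of $K$ vectors is at distance less than $h\eta/4$ from at most $K$ of the $M$ alternatives. By Fano's inequality for lists, under the uniform prior the true alternative is among them with probability at most
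$$
\frac{d/10+\log2}{\log(M/K)}\le\frac12
$$
when $d\ge C$. ∎

## D Proof of Theorem 4.3

We use the following result, in multi-index notation.

**Lemma D.1** ([SW22, Fact 1.1 and Theorem 2.2]). *Let $Y=X+Z$, where $Z$ is a standard Gaussian vector independent of $(X,\xi)$, the variable $\xi$ is scalar, and all moments are finite. Define*
$$
\kappa_\alpha=\mathbb E[\xi X^\alpha]-\sum_{\alpha'\le\alpha,\ \alpha'\ne\alpha}\kappa_{\alpha'}\binom\alpha{\alpha'}\mathbb E[X^{\alpha-\alpha'}]. \tag{13}
$$
*Then every polynomial $P$ of degree at most $D$ satisfies*
$$
\mathbb E(P(Y)-\xi)^2\ge\mathbb E\xi^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha! .
$$

In [SW22], $\xi$ is a function of $X$. The general case follows by applying their correlation bound to $\mathbb E[\xi\mid X]$. The recursion (13) is equivalent to the power series identity
$$
\sum_\alpha\kappa_\alpha t^\alpha/\alpha!=\mathbb E[\xi e^{\langle t,X\rangle}]\big/\mathbb E[e^{\langle t,X\rangle}].
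$$

*Step 1: the prior.* Choose a nonempty $S\subsetneq[K]$ with $\max_{k\notin S}V_k(S)\le K^2V_{\rm seq}$. If the minimizer in the definition of $V_{\rm seq}$ is nonempty, it qualifies. Otherwise $V_{\rm seq}=\max_kp_k^2\ge K^{-2}$, and any nonempty proper subset qualifies.

Realize the distances $\Delta$ by points $(b_k,\gamma_k)\in\mathbb R^{|S|-1}\times\mathbb R^{K-|S|}$, with one point of $S$ at the origin and $\gamma_j=0$ for $j\in S$. The vectors $b_j$, $j\in S$, span the first factor. The vectors $\gamma_k$, $k\notin S$, are linearly independent.

Let $W$ be the span of the first $|S|-1$ coordinates of $\mathbb R^d$. Attach independent uniform signs $\omega_j$ to the other coordinates. Among these choose $K-|S|$ disjoint blocks of size $\lfloor d/K\rfloor$, and let $v_a$ be the restriction of $\omega$ to block $a$, normalized to unit length. Set
$$
\beta_k=b_k+u_k,\qquad u_k=\sum_a\gamma_{ka}v_a .
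$$
Then $\beta\in\Theta$ and $\mathbb E\|\theta-\mathbb E\theta\|^2=\|\sum_k\gamma_k\|^2\ge c$. Each entry of $u_k$ is a fixed multiple of the corresponding $\omega_j$, of modulus at most $C/\sqrt d$.

It therefore suffices to show that a degree-$D$ estimator of a single sign $\xi=\omega_{j_0}$ has mean squared error at least $1-CD^{10}L^2nV_{\rm seq}/d$.

*Step 2: an additive Gaussian model.* We use the notation of Appendix B for this $W$. The variables $w_i=(z_i,y_i)$ are independent of $\omega$, since the norms $\|u_k\|$ are deterministic. Condition on all of them. The estimator becomes a polynomial of degree at most $D$ in the $x_i^\perp$.

Let $\pi_{ik}=\mathbb P[c^*_i=k\mid w_i]$ and $\bar\pi_i=\sum_{k\notin S}\pi_{ik}$. The vectors $w$ and $r_S$ determine each other. Hence $\bar V=\mathbb E\bar\pi_i^2$ satisfies
$$
p_{\min}^2\le\bar V\le K^4V_{\rm seq}.
$$

Let $\nu=\min_k\nu_k\ge c$. On $W^\perp$, every covariance in (5) is at least $\nu I$. So we can write $x_i^\perp/\sqrt\nu=X_i+Z_i$, with $Z$ standard Gaussian and independent of $(X,\omega)$. Given $\omega$, the $X_i$ are independent, and
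$$
\mathbb E[e^{\langle t_i,X_i\rangle}\mid\omega]=e^{(1/\nu-1)\|t_i\|^2/2}\,\Phi_i,\qquad
\Phi_i=\sum_k\pi_{ik}\exp\Big(\frac{\nu_k\rho_{ik}}{\sqrt\nu}\langle t_i,u_k\rangle-\frac{\nu_k}{2\nu}\langle t_i,u_k\rangle^2\Big),
$$
where $\rho_{ik}=y_i-z_i^\top b_k$. The Gaussian factor does not depend on $\omega$, so it cancels:
$$
\sum_\alpha\kappa_\alpha\frac{t^\alpha}{\alpha!}=\frac{\mathbb E_\omega[\xi\prod_i\Phi_i]}{\mathbb E_\omega[\prod_i\Phi_i]} . \tag{14}
$$

*Step 3: size of the coefficients.* The constant term of $\Phi_i$ is $1$. For $a\neq0$, the coefficient of $t_i^a/a!$ is
$$
\sum_{k\notin S}\pi_{ik}\,\mathrm{He}_{|a|}(\sqrt{\nu_k}\rho_{ik})\,(\nu_k/\nu)^{|a|/2}\,u_k^a,
$$
where $\mathrm{He}_q$ is the Hermite polynomial. Since $|\mathrm{He}_q(\rho)|\le(|\rho|+\sqrt q)^q$, for $1\le|a|\le D$ this coefficient has modulus at most $\bar\pi_i\eta_i^{|a|}$, with
$$
\eta_i=C(\|w_i\|+\sqrt D)/\sqrt d .
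$$
Let $\alpha_i$ be the $i$-th row of $\alpha$, and put $B_\alpha=\prod_{i:\alpha_i\ne0}\bar\pi_i\eta_i^{|\alpha_i|}$. For $|\alpha|\le D$, the coefficients of $t^\alpha/\alpha!$ in the numerator and denominator of (14) have modulus at most $B_\alpha$. Moreover $B_{\alpha'}B_{\alpha-\alpha'}\le B_\alpha$, because $\bar\pi_i\le1$.

The recursion (13) holds with these coefficients in place of the moments. Induction on $q=|\alpha|$ gives
$$
|\kappa_\alpha|\le\Big(1+\sum_{j<q}\binom qj(j+1)^j\Big)B_\alpha\le(q+1)^qB_\alpha .
$$
We now average over the $w_i$. By (12), $\mathbb E[\bar\pi_i^2\eta_i^{2j}]\le\bar V(CDL/d)^j$ for $1\le j\le D$. So if $\alpha$ has $m$ nonzero rows,
$$
\mathbb E\kappa_\alpha^2\le\bar V^m\,(CD^3L/d)^q . \tag{15}
$$

*Step 4: which coefficients are nonzero.* We have $\kappa_0=0$. View $\alpha\ne0$ as a bipartite multigraph between samples and coordinates, with $q$ edges.

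As in [SW22], $\kappa_\alpha=0$ unless this graph is connected and contains $j_0$. To see this, set $t_{ij}=0$ outside the support of $\alpha$. Both expectations in (14) then factor over the connected components, and the factors that do not involve $j_0$ cancel.

Next, $\Phi_i$ depends on $(t,\omega)$ only through the products $t_{ij}\omega_j$. So (14) is unchanged when a column $j\ne j_0$ of $t$ changes sign. Hence $\kappa_\alpha=0$ unless every coordinate other than $j_0$ has even degree.

Thus a contributing graph with $m$ samples and $v$ coordinates other than $j_0$ satisfies $v\le q-m$ and $v\le q/2$. For given $(m,v,q)$ with $q\le D$, the number of such graphs is at most
$$
n^md^v(m(v+1))^q\le n^md^vD^{2q}.
$$

*Step 5: summation.* Let $\Lambda=CD^5L\ge2$. The assumption on $d$ gives $\Lambda\le\sqrt d/2$. By (15) and Step 4,
$$
\sum_{|\alpha|\le D}\mathbb E\kappa_\alpha^2\ \le\ 2\sum_{m\ge1}(n\bar V)^m\sum_{q\ge m}\Lambda^q\,d^{-\max\{m,\,q/2\}}\ \le\ 6\sum_{m\ge1}\Big(\frac{n\bar V\Lambda^2}d\Big)^m .
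$$
For the last inequality, the terms with $q\le2m$ in the inner sum total at most $2(\Lambda^2/d)^m$, and the others at most $(\Lambda^2/d)^m$.

If $n\bar V\Lambda^2/d\le1/2$, the right side is at most $12\,n\bar V\Lambda^2/d$. Lemma D.1, applied conditionally on the $w_i$ and then averaged, gives the required bound. Otherwise the bound is trivial for large enough $C$. ∎

## E Proof of Corollary 4.4 and Remark 4.7

*Proof of Corollary 4.4.* Here $\asymp$ denotes equality up to factors depending only on $s$. Let $\Lambda_S$ be the likelihood ratio of component 2 to component 1, based on $r_S$. For $p\le1/2$,
$$
V_2(S)=p\,\mathbb E\Big[\frac{p\Lambda_S}{1-p+p\Lambda_S}\,\Big|\,c^*=2\Big]\asymp p\,\mathbb E\big[\min\{1,p\Lambda_S\}\mid c^*=2\big].
$$
For a standard normal $Z$, put $T_\lambda=\mathbb E\min\{1,pe^{\lambda Z^2/2}\}$. Splitting the integral at $Z^2=2\log(1/p)/\lambda$ gives
$$
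T_\lambda\asymp\begin{cases}p,&\lambda<1,\\ p\sqrt{\log(1/p)},&\lambda=1,\\ p^{1/\lambda}/\sqrt{\log(1/p)},&\lambda>1.\end{cases}
$$

First let $S=\{1\}$. Under component 2 we have $r_1=\sqrt{1+s}\,Z$, so $\Lambda_S=(1+s)^{-1/2}e^{sZ^2/2}$. Hence $V_2(\{1\})\asymp pT_s$.

Next let $S=\{1,2\}$, and write $x^\top(\beta_2-\beta_1)=\sqrt s\,Z$. Under component 2,
$$
2\log\Lambda_S=sZ^2+2\sqrt s\,Z\epsilon=\lambda_+Z_+^2+\lambda_-Z_-^2,\qquad\lambda_\pm=\frac{s\pm\sqrt{s^2+4s}}2,
$$
where $Z_\pm$ are independent standard normals. Since $\lambda_-<0$, dropping the second term gives an upper bound on $V_2$. Restricting to $|Z_-|\le1$ gives a matching lower bound. Hence $V_2\asymp pT_{\lambda_+}$.

Every $V_1(S)$ is at least $1/4$, so $V_{\rm inf}\asymp V_2$ and $V_{\rm seq}\asymp V_2(\{1\})$. Moreover,
$$
1+1/\lambda_+=\tfrac12\big(1+\sqrt{1+4/s}\big),\qquad\lambda_+>s,\qquad\lambda_+>1\iff s>1/2 .
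$$
This gives both exponents and the condition for a gap. In the stated regime, $R$ and $L$ are of order $\log(1/p)$, so items 1–4 follow from Theorems 4.1–4.3. ∎

*Proof of Remark 4.7.* We use (4) with $\alpha_1=0$ and $\alpha_2=\alpha_3=1$.

For $S=\{1\}$ we have $E_1=y^2/2$ and $E_2=1+y^2/4$. Thus $2E_2-\min_lE_l\ge2$, with equality at $y=0$, and $a_2(\{1\})=2$.

Now take $\eta=0$. For $S=\{1\}$ we have $E_3=1+y^2/10$. At $y^2=5/2$ this gives $E_1=E_3=5/4<E_2$, so the objective in (4) for $k=3$ equals $5/4$ there.

For $S=\{1,3\}$ and $\eta=0$, use the coordinates $(z,y)$ with $z=x^\top e_1$. Then
$$
E_1=\frac{z^2+y^2}2,\qquad E_2=1+\frac{z^2+(y-z)^2}2,\qquad E_3=1+\frac{z^2+(y+2z)^2}2 .
$$
At $(z,y)=(1,3/2)$ we get $E_1=E_2=13/8<E_3$, so the objective for $k=2$ equals $13/8$ there.

For these two sets $S$, the matrices (1) are continuous in $\eta$ and nonsingular at $\eta=0$. So for small $\eta>0$, both $a_3(\{1\})$ and $a_2(\{1,3\})$ are less than $1.7$. Since $V_1(\emptyset)\to1$, the ordering $(1,3,2)$ gives $V_{\rm seq}\ge p^{1.7}$ for small $p$. ∎
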